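# A log-normal tail threshold for consistent forecasting with mixtures of linear autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dirichlet mixtures of linear autoregressions with normal errors are known to estimate a transition density consistently in an integrated $L_1$-distance. We ask whether the $L_1$-error of the one-step predictive density also tends to zero almost surely. Let the random slope lie in $(-1,1)$, and let the random intercept have a symmetric density bounded below by a stretched exponential, with tail function $\bar Q$. We show that a forecast consistent under all such joint laws of slope and intercept exists if and only if $x\bar Q(\lambda x)/\bar Q(x)\to0$ for every $\lambda>1$. When it exists, the Dirichlet mixture forecast under standard priors is one. Tails $\exp\{-(\log x)^p\}$ meet the condition exactly when $p>2$. Thus log-normal tails defeat every forecasting method, although the posterior is consistent. We also show that, for a topologically generic slope law independent of the intercept, the error of a given forecast has the largest possible upper limit, 2. This happens whenever the intercept $b$ satisfies $E\exp\{(\log^+|b|)^p\}=\infty$ for some $p<2$, or slopes above one are allowed.

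*MSC:* Primary 62G20; 62M20

*Keywords:* Dirichlet mixture; Log-normal distribution; Markov process; Predictive density; Random coefficient autoregression

## 1. Introduction

Let $X_0$ be fixed and consider the Markov process

$$X_i=\rho_iX_{i-1}+\eta_i,\qquad \eta_i=b_i+\sigma\xi_i, \tag{1.1}$$

where the pairs $(\rho_i,b_i)$ are i.i.d. with law $P$ and are independent of the i.i.d. standard normal variables $\xi_i$. Its transition density is

$$f_{P,\sigma}(y|x)=\int\phi_\sigma(y-\rho x-b)\,dP(\rho,b).$$

Denote the true values by $P_0$, $\sigma_0$ and $f_0$. A *forecast* is a sequence of probability densities $\hat f_n$ depending measurably on $X_0,\dots,X_n$. We call it *consistent* if

$$\mathcal E_n=\|\hat f_n-f_0(\cdot|X_n)\|\to0\quad\text{a.s.},$$

where $\|\cdot\|$ is the $L_1$-norm. A posterior distribution $\Pi_n$ yields the Bayes forecast $\int f(\cdot|X_n)\,d\Pi_n(f)$. This paper studies when consistent forecasts exist.

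Tang and Ghosal (2007) put a Dirichlet process prior on $P$, with prediction as a main motivation. For slopes in $(-1,1)$, their Proposition 5.1 and Theorem 7.2 give posterior consistency in

$$d_\nu(f,f_0)=\int\|f(\cdot|x)-f_0(\cdot|x)\|\,d\nu(x),$$

where $\nu$ is a fixed probability distribution. Besides conditions on the prior, they need only a finite stationary variance. Since $X_n$ leaves every compact set infinitely often, this does not settle the behavior of $\mathcal E_n$. Consistency uniformly in $x$ would settle it, but their result of that kind requires a bounded link function and so excludes (1.1).

Later work includes rates in integrated distances (Ghosal and van der Vaart, 2007), other neighborhood systems (Antoniano-Villalobos and Walker, 2015), and Wasserstein consistency in a different mixture model (Chae and Walker, 2019). Consistency of a Bayes forecast is the weak merging of Kalai and Lehrer (1994). It follows from Blackwell and Dubins (1962) if the true law of the whole sequence is absolutely continuous with respect to its prior marginal law, which is much more than Kullback–Leibler support.

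The closest negative results are those of Bailey (1976) and Ryabko (1988), for which Györfi et al. (1998) give full proofs. No predictor is almost surely consistent for all ergodic processes, or even for all countable Markov chains. Those examples choose the behavior at each new state freely. In (1.1), a single law $P$ determines the transitions from all states. Positive results are known for classes of Gaussian processes (Schäfer, 2002) and of finite-valued processes (Morvai and Weiss, 2005). We know of no earlier criterion for the nonparametric model (1.1).

Let $Q$ be the true law of the intercept and put $\bar Q(x)=Q(|b|>x)$. Call a nonincreasing function $G:(0,\infty)\to[0,1]$ *steep* if

$$\text{for every }\lambda>1,\qquad xG(\lambda x)\le G(x)\quad\text{for all large }x. \tag{1.2}$$

Our main result concerns symmetric $Q$ with a density bounded below by a stretched exponential. It says that some forecast is consistent at every $P_0$ with intercept law $Q$ and slopes in $(-1,1)$ if and only if $\bar Q$ is steep. In that case the Dirichlet mixture forecast is consistent, and the posterior is consistent uniformly over the observed range of the process. Otherwise every method fails for some $P_0$, even if $Q$ and $\sigma_0$ are known. Weibull tails of every shape are steep, while log-normal tails are not. Hence the conclusion of Tang and Ghosal cannot be extended to forecasts by any choice of prior, even when all moments are finite.

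The threshold has a simple explanation. At a large state $x$, the transition density displays the slope law at resolution $1/|x|$, so the number of unknowns is a power of $|x|$. Transitions from states of nearly the same size can be rescaled to estimate them. Transitions from states smaller by a fixed factor $\lambda$ may carry almost no information about them. What matters is therefore the number of visits just below a new record, which is governed by $\bar Q(x)/\bar Q(\lambda x)$.

Section 2 gives a general inconsistency theorem, and Section 3 describes the path of the process under steep tails. Consistency of Dirichlet mixture forecasts is proved in Section 4 and the converse in Section 5. Section 6 gives examples with independent coefficients and maximal error. The lemmas are proved in Section 7.

Throughout, $c$ and $C$ are positive constants that may change from line to line. For an integrable function $g$ we write $\hat g(t)=\int e^{itv}g(v)\,dv$.

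## 2. A general inconsistency theorem for forecasts

As in Ryabko's example, we examine the forecast when the process first crosses a high level. We perturb the slope law in a way that cannot be learned before that time. A category argument, of the kind used by Freedman (1965) for posteriors, then produces infinitely many failures.

Fix $\sigma_0>0$, $r>0$, a law $Q$ and a nonzero measure $Q_1\le Q$. Let $\mathscr R$ be the compact space of probability measures on $[-r,r]$ with the weak topology. For $R\in\mathscr R$, the mixing distribution

$$P_R=R\otimes Q_1+\delta_0\otimes(Q-Q_1)$$

has intercept law $Q$. With $\gamma=Q_1*\phi_{\sigma_0}$ and $f_*=(Q-Q_1)*\phi_{\sigma_0}$, its transition density is

$$f_R(y|z)=\int\gamma(y-\rho z)\,dR(\rho)+f_*(y). \tag{2.1}$$

We use a classical bump function (cf. Ingham, 1934). Let $\kappa$ be the density of a sum of independent variables uniform on $[0,a_i]$, $i\ge0$. Here $a_0=1/2$, and the remaining $a_i$ are proportional to $1/(i\log^2(i+1))$ and sum to $1/2$. Then $\kappa\le2$, $\kappa$ vanishes outside $[0,1]$, and $\kappa>0$ on $(0,1)$. The bound $|\hat\kappa(t)|\le\prod_i\min\{1,2/(a_i|t|)\}$ has at least $c|t|/\log^2|t|$ factors below $1/e$ for large $|t|$. Hence

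$$|\hat\kappa(t)|\le C_\beta\exp(-|t|^\beta)\qquad\text{for every }0<\beta<1. \tag{2.2}$$

Fix an integer $N\ge2$. Let $F$ be the $2\pi$-periodic function equal to $N$ on $[0,2\pi/N)$ and to zero on the rest of the period. Its Fourier coefficients satisfy $c_0=1$, $c_1\ne0$, $|c_l|\le1$ and $\sum|c_l|^2=N$. Define the continuous real function

$$\Delta(t)=\frac2N\sum_{l\ne0}|c_l|^2\,\hat\gamma(lt).$$

Call $R_0\in\mathscr R$ *regular* if it has a bounded density with compact support in $(-r,r)$. For a large integer $m$, put $I_j=[j/m,(j+1)/m)$ and $p_j=R_0(I_j)$, retaining only the cells with $p_j>0$. Let $\omega$ be a positive integer multiple of $4\pi m$. For phases $U=(U_j)$ in $[0,2\pi)$, define

$$\chi(\rho)=\sum_jp_jm\kappa(m\rho-j),\qquad \chi_U(\rho)=\sum_jp_jm\kappa(m\rho-j)F(\omega\rho+U_j).$$

Since $a_0=1/2$, every bounded measurable $2\pi$-periodic function $G$ satisfies

$$\int m\kappa(m\rho-j)G(\omega\rho)\,d\rho=\frac1{2\pi}\int_0^{2\pi}G(t)\,dt. \tag{2.3}$$

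In particular, $\chi$ and $\chi_U$ are probability densities giving mass $p_j$ to $I_j$. Write $\bar f$ and $f_U$ for the corresponding transition densities (2.1), and $\bar{\mathbb P}$ and $\mathbb P_U$ for the laws of the process. For levels $x\le x^*$, put

$$T=\min\{i:|X_i|>x^*\},\qquad V=\#\{i<T:|X_i|>x\}.$$

**Theorem 2.1.** *Let $\zeta>0$. Suppose that, for each $R_0$ in a dense set of regular measures, there is a sequence of values of $(x,x^*,m,\omega,n,\ell)$ along which $x\le\omega\le x^*$, $\min(x,m,\omega/m)\to\infty$, $\ell/m\to0$, and*

(i) *$n\sup_U\sup_{|z|\le x}\|f_U(\cdot|z)-\bar f(\cdot|z)\|\to0$,*

(ii) *$\inf_U\mathbb P_U(T\le n,\ V\le\ell)\to1$,*

(iii) *$\liminf\,\inf\{\Delta(t):|t|\le\omega/x^*\}>\zeta$.*

*Then, for every forecast, the set of $R$ such that $\limsup_i\mathcal E_i\ge\zeta$ a.s. under $P_0=P_R$ contains a dense $G_\delta$ subset of $\mathscr R$.*

The proof uses the following lemma.

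**Lemma 2.1.** *Let $R_0$ be regular and let the $U_j$ be independent and uniform. For every $\varepsilon>0$ there is $c>0$ such that, when $m$ and $\omega/m$ are large enough,*

$$\Pr\{\|h-f_U(\cdot|z)\|\le\Delta(\omega/z)-\varepsilon\}\le e^{-cm}$$

*for every probability density $h$ and every $|z|\ge\omega$.*

**Proof of Theorem 2.1.** Let $O_k$ be the set of $R$ under which the event $\{\mathcal E_i>\zeta\text{ for some }i\ge k\}$ has probability greater than $1-1/k$. Every $R\in\bigcap_kO_k$ has the required property. By Baire's theorem, it suffices to show that $O_k$ is open and dense.

If $R'\to R$ weakly, then $f_{R'}\to f_R$ pointwise. By Scheffé's theorem, $f_{R'}(\cdot|z)\to f_R(\cdot|z)$ in $L_1$ for each $z$. Thus, for a fixed path, both $\mathcal E_i$ and the joint density of finitely many observations are continuous in $R$. By Fatou's lemma, the probability of $\{\max_{k\le i\le k'}\mathcal E_i>\zeta\}$ is lower semicontinuous in $R$. So is its supremum over $k'$, and hence $O_k$ is open.

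Now fix $R_0$ as in the hypothesis, and let

$$A_U=\{T\le n,\ V\le\ell,\ \|\hat f_T-f_U(\cdot|X_T)\|\le\zeta\}.$$

Let $\tilde{\mathbb P}_U$ be the law of the chain that uses $\bar f$ from states in $[-x,x]$ and $f_U$ from all other states. By (i), its total variation distance from $\mathbb P_U$ up to time $n$ tends to zero uniformly in $U$.

We have $f_U\le N\bar f$. On $\{T=i,\ V\le\ell\}$, the density of $(X_1,\dots,X_i)$ under $\tilde{\mathbb P}_U$ is therefore at most $N^\ell$ times its density under $\bar{\mathbb P}$. Consequently

$$\mathbb P_U(A_U)\le N^\ell\,\bar{\mathbb P}(A_U)+o(1).$$

Average over independent uniform phases. The law $\bar{\mathbb P}$ does not involve $U$, and $|X_T|>x^*\ge\omega$. Fubini's theorem, Lemma 2.1 and (iii) bound the average by $N^\ell e^{-cm}+o(1)\to0$. So we may choose $U$ along the sequence with $\mathbb P_U(A_U)\to0$.

Also $\mathbb P_U(T<k)\to0$, because $|X_i|\le r|X_{i-1}|+|\eta_i|$ and the law of the $\eta_i$ is fixed. Together with (ii), this shows that the measure with density $\chi_U$ eventually belongs to $O_k$. It has the same cell probabilities as $R_0$, so it converges weakly to $R_0$. □

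Two further lemmas will be used to verify (i) and (ii).

**Lemma 2.2.** *Suppose that $\gamma$ is the convolution of a probability measure with a subprobability density $\gamma_0$ that has a finite first moment and an integrable Fourier transform. Fix $\beta,\vartheta\in(0,1)$. Then, for all $U$, $x\ge1$ and $|z|\le x$,*

$$\|f_U(\cdot|z)-\bar f(\cdot|z)\|^2\le Cx\Big\{e^{-(\omega/m)^\beta}+\int_{|t|>\vartheta\omega/x}|\hat\gamma_0(t)|\,dt\Big\}.$$

**Lemma 2.3.** *Let $r<1$ and $0<\theta<1-r$, and suppose that $Q$ has unbounded support. For all large $x\le x^*$ and every mixing distribution on $[-r,r]\times\mathbb R$ with intercept law $Q$,*

$$ET\le\frac{2}{\bar Q((1+r)x^*)},\qquad EV\le C(\log x^*)\,\frac{\bar Q(\theta x)+e^{-cx^2}}{\bar Q((1+r)x^*)}.$$

*The constants do not depend on the mixing distribution.*

## 3. Steep tails and the range of the process

Applying (1.2) repeatedly with a root of $\lambda$ shows that a steep function satisfies

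$$G(\lambda x)\le x^{-A}G(x)\quad\text{for all large }x, \tag{3.1}$$

for every $\lambda>1$ and $A>0$. In particular, $G$ decreases faster than every power. For positive $G$, steepness is equivalent to $xG(\lambda x)/G(x)\to0$ for every $\lambda>1$.

Tails of bounded variables are steep, and so is $\exp(-cx^p)$ for every $p>0$. The function $\exp\{-c(\log x)^p\}$ is steep exactly when $p>2$.

Write $Q_\pm(x)=Q(\pm b>x)$. In this section and the next we assume the following.

**(A)** Under $P_0$, $|\rho|\le1$ a.s. and $\alpha=E|\rho|<1$. The functions $Q_+$ and $Q_-$ are steep, and for some $k_0\ge1$ and all large $x$,

$$\bar Q(x^{k_0})\le\min\{Q_+(x),Q_-(x)\}+e^{-x}. \tag{3.2}$$

**Remark 3.1.** Slope and intercept may be arbitrarily dependent. Condition (3.2) only prevents the two tails from having very different scales. It holds if $Q$ is symmetric with steep tails. It also holds if $\bar Q(x)\le\exp(-x^p)$ for some $p>0$ and all large $x$.

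Let $W_0=1$ and $W_j=\rho_1\cdots\rho_j$. Under (A), the stationary law $\pi$ is that of

$$Z=\sum_{j\ge1}W_{j-1}\eta_j.$$

The sum of the absolute values of these terms has a finite second moment, since $E\rho^2<1$ and $E\eta^2<\infty$. Put $\pi_\pm(x)=\Pr(\pm Z>x)$.

**Lemma 3.1.** *Under (A), both $\pi_+$ and $\pi_-$ are steep.*

Let $\mathscr X_n=[\min_{i\le n}X_i,\ \max_{i\le n}X_i]$. Say that $z$ is *$\varepsilon$-close* to $x$ if $|x-z|\le\varepsilon\max(1,|z|)$. The next lemma shows that even the extreme observations have many close predecessors.

**Lemma 3.2.** *Under (A), there are nonrandom numbers $B_n\ge\log n$ with the following property. For every $\varepsilon\in(0,1/2]$ and $A>0$, a.s. for all large $n$:*

(a) *$\mathscr X_n\subset[-B_n,B_n]$;*

(b) *for every $x\in\mathscr X_n\cup\{0\}$, at least $B_n^A$ of the states $X_0,\dots,X_{n-1}$ are $\varepsilon$-close to $x$.*

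## 4. Consistency of Dirichlet mixture forecasts under steep tails

We consider priors of the following form.

**(P)** The measure $P$ follows a Dirichlet process with precision $M>0$ and base measure $G_0$ on $[-1,1]\times\mathbb R$. The measure $G_0$ has a density at least $c\exp(-|b|^C)$ there. Independently, $\sigma$ has a density on an interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$. This density is bounded away from zero, and the interval contains $\sigma_0$.

The product of a uniform and a normal distribution is an admissible $G_0$. Write $d_f(x)=\|f(\cdot|x)-f_0(\cdot|x)\|$.

**Theorem 4.1.** *Under (A) and (P), for every $\zeta>0$,*

$$\Pi_n\Big\{f:\sup_{x\in\mathscr X_n}d_f(x)>\zeta\Big\}\to0\quad\text{a.s.} \tag{4.1}$$

*In particular, the Bayes forecast is consistent.*

The first lemma below controls the total error at the observed states. The second transfers an error bound from one state to a close one.

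**Lemma 4.1.** *Assume (A) and (P), and let $B_n\ge\log n$ be nonrandom. There is $D<\infty$ such that a.s., for all large $n$ with $\mathscr X_n\subset[-B_n,B_n]$,*

$$\Pi_n\Big\{f:\sum_{i<n}d_f^2(X_i)>B_n^D\Big\}\le\frac1n.$$

**Lemma 4.2.** *Let $f=f_{P,\sigma}$, where $|\rho|\le1$ under both $P$ and $P_0$, and $\sigma,\sigma_0\ge\underline\sigma$. If $z$ is $\varepsilon$-close to $x$ and $\varepsilon\le1/2$, then*

$$d_f(x)\le d_f(z)+\int\min\{2,\ C\varepsilon(1+|b|)\}\,d(P+P_0),$$

*where $C$ depends only on $\underline\sigma$.*

**Proof of Theorem 4.1.** Fix $L>1$ and $\varepsilon\le1/2$. Take $B_n$ from Lemma 3.2 and $D$ from Lemma 4.1, and apply Lemma 3.2 with $A=D+2$. Let $n$ be large and let $f=f_{P,\sigma}$ satisfy $\sum_{i<n}d_f^2(X_i)\le B_n^D$. Then every $x\in\mathscr X_n\cup\{0\}$ has an $\varepsilon$-close state $z$ with $d_f(z)\le1/B_n$.

For $x=0$, this state satisfies $|z|\le1$. If $|b|>L+1$, then $|\rho z+b+\sigma\xi|>L$ with probability at least $1/2$. Therefore

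$$P(|b|>L+1)\le2\int_{|y|>L}f(y|z)\,dy\le2\Pr(|\eta|>L-1)+1/B_n,$$

where $\eta$ has its true law. Lemma 4.2 now gives

$$\sup_{x\in\mathscr X_n}d_f(x)\le 3/B_n+2C\varepsilon(L+2)+4\Pr(|\eta|>L-1)+2\bar Q(L+1).$$

Choose $L$ large and then $\varepsilon$ small, so that the right side is eventually below $\zeta$. Lemma 4.1 yields (4.1). Finally, $X_n\in\mathscr X_n$ and $d_f\le2$, so $\mathcal E_n\le\int d_f(X_n)\,d\Pi_n(f)\to0$ a.s. □

## 5. Inconsistency of all forecasts when the tail is not steep

Assume that $Q$ has a density $q$ satisfying

$$q(b)\ge c\exp(-|b|^a)\quad\text{for all }b,\text{ for some }c>0\text{ and }0<a<1. \tag{5.1}$$

**Theorem 5.1.** *Let $\sigma_0>0$. Suppose that (5.1) holds and that $\bar Q$ is not steep. Then there are $r\in(0,1)$ and $\zeta>0$ with the following property. For every forecast, there is a law $P_0$ on $[-r,r]\times\mathbb R$, with intercept law $Q$, under which*

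$$\limsup_{n\to\infty}\mathcal E_n\ge\zeta\quad\text{a.s.}$$

A transition from $z$ involves the characteristic function of $(\rho,b)$ only on the line $\{(tz,t):t\in\mathbb R\}$. This fact is familiar in random coefficient regression (Beran et al., 1996). We place the perturbation almost entirely outside the cone swept out by $|z|\le x$. Related constructions of measures with common projections appear in Bélisle et al. (1997).

**Proof.** By (2.2) and (5.1), $g=c|\hat\kappa|^2\le q$ for a small $c>0$. Let $Q_1$ have density $g$, and take $N=2$. Then

$$\hat\gamma(t)=2\pi c\,e^{-\sigma_0^2t^2/2}\int\kappa(u)\kappa(u+t)\,du$$

is positive for $|t|<1$ and zero otherwise. Hence $\Delta>0$ on $(-1,1)$.

Choose $\delta>0$, $\beta\in(0,1)$ and $a'$ such that $a<a'<\beta(1-3\delta)$. Since $\bar Q$ is not steep, there are $\lambda_0>1$ and arbitrarily large $s_0$ with $\bar Q(\lambda_0s_0)>\bar Q(s_0)/s_0$. Take an integer $k\ge1/\delta$ and define $\lambda$ by $\lambda^{4k}=\lambda_0$. At least one of the points $s=\lambda^{4j}s_0$, $0\le j<k$, satisfies

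$$\bar Q(\lambda^4s)\ge s^{-\delta}\bar Q(s). \tag{5.2}$$

Fix $0<r<1-1/\lambda$, so that also $1+r<\lambda$. Along a sequence $s\to\infty$ satisfying (5.2), put

$$x=\lambda s,\quad x^*=\lambda^3s,\quad \ell=x^{2\delta},\quad m=\lceil x^{3\delta}\rceil,\quad n=\lceil\exp(x^{a'})\rceil.$$

Let $\omega$ be a multiple of $4\pi m$ nearest to $\lambda x$. We check the conditions of Theorem 2.1 for any regular $R_0$.

Apply Lemma 2.2 with $\gamma_0=\gamma$ and $\vartheta=\lambda^{-1/2}$. Eventually $\vartheta\omega/x>1$, so the integral vanishes. As $\omega/m\sim\lambda x^{1-3\delta}$ and $a'<\beta(1-3\delta)$, condition (i) follows.

By (5.1), $\bar Q((1+r)x^*)\ge\bar Q(\lambda^4s)\ge\exp(-Cx^a)$. Lemma 2.3 with $\theta=1/\lambda$, together with (5.2), gives

$$ET\le2\exp(Cx^a)=o(n),\qquad EV\le Cx^\delta\log x=o(\ell),$$

uniformly in $U$. Markov's inequality gives (ii).

Finally, $\omega/x^*\to1/\lambda$. So (iii) holds with $\zeta=\frac12\min\{\Delta(t):|t|\le\lambda^{-1/2}\}>0$. □

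**Corollary 5.1.** *Let $Q$ be symmetric and satisfy (5.1), and let $\sigma_0$ and the prior satisfy (P). Let $\mathscr P_Q$ be the set of laws on $(-1,1)\times\mathbb R$ with intercept law $Q$. The following are equivalent.*

(a) *$x\bar Q(\lambda x)/\bar Q(x)\to0$ for every $\lambda>1$.*

(b) *Relation (4.1) holds for every $\zeta>0$ and every $P_0\in\mathscr P_Q$.*

(c) *The Bayes forecast is consistent at every $P_0\in\mathscr P_Q$.*

(d) *Some forecast, possibly depending on $Q$ and $\sigma_0$, is consistent at every $P_0\in\mathscr P_Q$.*

**Proof.** Theorem 4.1 and the last line of its proof give (a)⇒(b)⇒(c). Clearly (c)⇒(d), and Theorem 5.1 gives (d)⇒(a). □

**Remark 5.1.** (a) Let $b=\sinh(s\xi)$, where $\xi$ is standard normal and $s>0$. Then (5.1) holds and $\bar Q(\lambda x)/\bar Q(x)=x^{-s^{-2}\log\lambda+o(1)}$. So Theorem 5.1 applies, however small $s$ is, although all moments are finite. It also applies to every Student law.

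(b) Suppose that $Q$ has finite variance, and use the prior (P) with a uniform–normal base measure. The examples of Theorem 5.1 then satisfy the hypotheses of Proposition 5.1 and Theorem 7.2 of Tang and Ghosal (2007). Almost surely, the posterior is consistent in $d_\nu$ while the forecast fails infinitely often.

(c) No condition $E\exp(|b|^{a_0})<\infty$ with $a_0<1$ can replace steepness. For $a_0<a_1<a<1$, take $q(b)$ proportional to

$$\exp(-|b|^a)+\sum_{k\ge1}\exp(-4^{ka_1})\,I\{4^k<|b|<4^k+1\}.$$

This law has the stated moment, but $\bar Q(4^k)/\bar Q(4^k/2)\to1$.

(d) The law $P_0$ depends on the forecast and is obtained by a category argument. The theorem makes no assertion about a prescribed smooth slope law.

## 6. Maximal inconsistency under independent coefficients

The preceding examples use (5.1) and dependence between slope and intercept. For somewhat heavier tails neither is needed, because the normal error alone conceals the perturbation. The same argument shows that the bound $|\rho|\le1$ in (A) cannot be relaxed.

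**Theorem 6.1.** *Let $Q$ be any law and let $\sigma_0>0$. Suppose that either*

(a) *$0<r<1$ and $\int\exp\{(\log^+|b|)^p\}\,dQ(b)=\infty$ for some $0<p<2$, or*

(b) *$r>1$.*

*For every forecast, there is a dense $G_\delta$ set of laws $R$ on $[-r,r]$ such that, under $P_0=R\otimes Q$,*

$$\limsup_{n\to\infty}\mathcal E_n=2\quad\text{a.s.}$$

**Proof.** Take $Q_1=Q$ and any $N\ge2$. Along a sequence $s\to\infty$ specified below, put

$$x^*=s/2,\quad x=s/\log^3s,\quad \ell=s^{1/4},\quad m=\lceil s^{1/2}\rceil,\quad n=\lceil\exp(\log^2s)\rceil.$$

Let $\omega$ be a multiple of $4\pi m$ nearest to $s/\log s$.

With $\gamma_0=\phi_{\sigma_0}$ and $\beta=\vartheta=1/2$, the bound in Lemma 2.2 is $O(\exp(-c\log^4s))$. This proves (i). Since $\omega/x^*\to0$ and $\Delta(0)=2-2/N$, condition (iii) holds with $\zeta=2-3/N$. For (ii), it suffices to show that $ET=o(n)$ and $EV=o(\ell)$ uniformly in $U$.

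In case (a), choose $p'$ with $\max(p,1)<p'<2$. The function $\psi(s)=\bar Q(s)\exp\{(\log s)^{p'}\}$ is unbounded on $[1,\infty)$, since otherwise the integral in (a) would be finite. Choose $s\to\infty$ with $\psi(s)\ge\frac12\sup_{[1,s]}\psi\ge1$. Then $\bar Q(s)\ge\exp\{-(\log s)^{p'}\}$. For $\theta=(1-r)/2$ we also have

$$\frac{\bar Q(\theta x)}{\bar Q(s)}\le2\exp\{(\log s)^{p'}-(\log\theta x)^{p'}\}\le\exp\{C(\log s)^{p'-1}\log\log s\}=s^{o(1)}.$$

As $(1+r)x^*\le s$, Lemma 2.3 gives both estimates.

In case (b), let $s\to\infty$ arbitrarily. The regular $R_0$ with $R_0(\rho>1)>0$ are dense. For such an $R_0$ there is $\delta>0$ such that the $\chi_U$-mass of $\{\rho>1+\delta\}$ is bounded away from zero for large $m$, uniformly in $U$. Slope and innovation are independent, and $\Pr(\pm\eta\ge1)>0$. So there is $w>0$ such that, from every state, the event

$$|X_i|\ge(1+\delta)|X_{i-1}|+1$$

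has conditional probability at least $w$.

A run of $d_1=O(\log s)$ such steps carries any state beyond $x^*$. Thus $ET\le d_1w^{-d_1}=s^{O(1)}$.

A run of $d_2=O(\log\log s)$ such steps suffices from outside $[-x,x]$. Start a trial of length $d_2$ whenever the process is outside this interval and no trial is in progress. Each trial contributes at most $d_2$ to $V$ and crosses $x^*$ with conditional probability at least $w^{d_2}$. Hence $EV\le d_2w^{-d_2}=(\log s)^{O(1)}$.

Theorem 2.1 therefore applies in both cases. Intersecting the resulting sets over $N$ completes the proof. □

**Remark 6.1.** In case (b), the set $\{R:\int\rho^2\,dR<1\}$ is open and nonempty, so it contains laws with maximal error. If $Q$ is compactly supported, these give geometrically ergodic processes with finite stationary variance and a compact parameter space. That is the setting of Proposition 5.1 and Theorem 7.1 of Tang and Ghosal (2007). Here the large states arise from runs of large slopes, the mechanism behind the power tails of Kesten (1973).

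## 7. Proofs of the auxiliary lemmas

**Proof of Lemma 2.1.** Let $\mu$ be the image of the signed measure $(h-f_*)(y)\,dy$ under $y\mapsto y/z$. Its total variation is at most 2. Let $C_0$ bound the density of $R_0$, and put $L=16C_0/\varepsilon$. Call a cell good if $|\mu|(I_j)\le L/m$. At most $2m/L$ cells are not good, and their total $R_0$-mass is at most $\varepsilon/8$. Define

$$\varphi(v)=\frac2N\sum_{j\text{ good}}I\{v\in I_j\}\,\{F(\omega v+U_j)-1\}.$$

The values of $\varphi$ lie in an interval of length 2, and $f_U(\cdot|z)-h$ integrates to zero. Testing against $\varphi(y/z)$ gives

$$\|h-f_U(\cdot|z)\|\ge\iint\varphi(\rho+v/z)\chi_U(\rho)\gamma(v)\,d\rho\,dv-\int\varphi\,d\mu. \tag{7.1}$$

The last integral is a sum, over good cells, of independent centered terms bounded by $2|\mu|(I_j)$. The squares of these bounds sum to at most $8L/m$. By Hoeffding's inequality, the integral is below $\varepsilon/2$ except with probability at most $\exp\{-\varepsilon^2m/(64L)\}$.

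Consider the double integral. The $\gamma$-mass of $\{|v|>(|z|/m)^{1/2}\}$ tends to zero as $\omega/m\to\infty$. For all other $v$, the points $\rho$ and $\rho+v/z$ lie in the same cell unless $\rho$ is within $(m|z|)^{-1/2}$ of an endpoint. Since $\chi_U\le2Nmp_j$ on $I_j$, these exceptional $\rho$ have mass at most $4N(m/\omega)^{1/2}$.

So, with an error $o(1)$ uniform in $h$, $z$ and $U$, we may replace $\varphi(\rho+v/z)$ by $(2/N)\{F(\omega\rho+\omega v/z+U_j)-1\}$ for $\rho$ in a good cell $I_j$, and by zero otherwise. By (2.3) and Parseval's identity, the integral over $\rho$ in a good cell is then

$$p_j\,\frac2N\sum_{l\ne0}|c_l|^2e^{il\omega v/z}.$$

The double integral is therefore $\Delta(\omega/z)\sum_{j\text{ good}}p_j+o(1)$. Since $|\Delta|\le2$, it eventually exceeds $\Delta(\omega/z)-\varepsilon/2$. Now apply (7.1). □

**Proof of Lemma 2.2.** Expand $F$ in its $L_2$ Fourier series. For $|u|\le\vartheta\omega$ and $l\neq0$ we have $|u+l\omega|\ge(1-\vartheta)|l|\omega$. Using (2.2) with an exponent larger than $\beta$, we obtain

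$$|\hat\chi_U(u)-\hat\chi(u)|\le\sum_{l\ne0}\Big|\hat\kappa\Big(\frac{u+l\omega}m\Big)\Big|\le Ce^{-(\omega/m)^\beta}.$$

For all other $u$ the difference is at most 2.

Put $H(y)=\int\gamma_0(y-\rho z)(\chi_U-\chi)(\rho)\,d\rho$. Convolution with a probability measure contracts the $L_1$-norm, so it suffices to bound $\|H\|$. Since $\hat H(t)=\hat\gamma_0(t)(\hat\chi_U-\hat\chi)(tz)$, Fourier inversion bounds $\|H\|_\infty$ by a constant times the expression in braces. Also $\int|yH(y)|\,dy\le Cx$. Hence $\|H\|\le2Y\|H\|_\infty+Cx/Y$ for every $Y>0$. Minimizing over $Y$ gives the result. □

**Proof of Lemma 2.3.** Let $T'$ be the first $i\ge1$ with $|\eta_i|>(1+r)x^*$. Then $T\le T'$. The symmetry of $\xi$ gives $\Pr(|\eta|>s)\ge\bar Q(s)/2$, so $ET'\le2/\bar Q((1+r)x^*)$.

Let $d=\lceil\log x^*/\log(1/r)\rceil$, so that $r^dx^*\le1$. For $1\le i<T$, iterating (1.1) for $\min(i,d)$ steps gives

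$$|X_i|\le1+|X_0|+(1-r)^{-1}\max\{|\eta_j|:j\ge1,\ i-d<j\le i\}.$$

Fix $\theta'\in(\theta,1-r)$. For large $x$, it follows that $V\le d\,\#\{j\le T':|\eta_j|>\theta'x\}$. Now use Wald's identity and $\Pr(|\eta|>\theta'x)\le\bar Q(\theta x)+e^{-cx^2}$. □

**Proof of Lemma 3.1.** We first treat $\eta$. Let $1<\lambda'<\lambda$. For $t,h\ge0$ we have $\Pr(\xi>t+h)\le e^{-h^2/2}\Pr(\xi>t)$. Conditioning on $b$ therefore gives

$$\Pr(\eta>\lambda x)\le Q_+(\lambda'x)+e^{-cx^2}\Pr(\eta>\lambda'x)\le(2x^{-2}+e^{-cx^2})\Pr(\eta>x)$$

for large $x$. The left tail is treated in the same way, so both tails of $\eta$ are steep.

Write $Z=S_k+W_kZ_k$, where $S_k$ is the $k$th partial sum. Then $Z_k$ has law $\pi$ and is independent of $(\rho_j,\eta_j)_{j\le k}$. The same holds at stopping times.

We claim that there is $L\ge1$ such that, for large $x$,

$$\Pr(W_kZ_k>Lx\mid W_k)\le L\pi_+(x)\quad\text{a.s. for all }k. \tag{7.2}$$

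If $\rho\ge0$ a.s., take $L=1$. Otherwise take $L$ so large that $\Pr(\rho<-2/L,\ \eta>-L)\ge1/L$. From $Z=\eta_1+\rho_1Z_1$ we get $\pi_+(x)\ge\pi_-(Lx)/L$ for $x\ge L$. Since $|W_k|\le1$, (7.2) follows.

Fix $\varepsilon>0$, and let $\tau$ be the first $k$ with $S_k\notin[-Lx,(1+\varepsilon)x]$. Put $\Gamma=\{\tau<\infty,\ S_\tau>(1+\varepsilon)x\}$. For large $x$ we have $\Pr(|Z|\le\varepsilon x)\ge1/2$, and therefore $\Pr(\Gamma)\le2\pi_+(x)$. On $\{Z>(1+3\varepsilon)x\}$ the time $\tau$ is finite, and there are three cases.

First, suppose $S_\tau<-Lx$. Then $W_\tau Z_\tau>Lx$. By (7.2), this case has probability at most

$$\Pr\big(\sup_k|S_k|>x\big)\,L\pi_+(x)\le Cx^{-2}\pi_+(x).$$

Second, suppose $(1+\varepsilon)x<S_\tau\le(1+2\varepsilon)x$. Then $|Z_\tau|>\varepsilon x$, so this case has probability at most $Cx^{-2}\Pr(\Gamma)$.

Third, suppose $S_\tau>(1+2\varepsilon)x$. On $\{\tau\ge k\}$, the number $t=(1+\varepsilon)x-S_{k-1}$ lies in $[0,(L+1+\varepsilon)x]$. Hence $(t+\varepsilon x)/(t+\varepsilon x/2)$ is at least a constant greater than one. Condition on the first $k-1$ steps and apply (3.1) to the appropriate tail of $\eta$. Since $|W_{k-1}|\le1$,

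$$\Pr(W_{k-1}\eta_k>t+\varepsilon x)\le Cx^{-2}\Pr(W_{k-1}\eta_k>t).$$

Summing over $k$ bounds the probability of this case by $Cx^{-2}\Pr(\Gamma)$.

Altogether, $\pi_+((1+3\varepsilon)x)\le Cx^{-2}\pi_+(x)$ for large $x$. Replacing $\eta$ by $-\eta$ gives the result for $\pi_-$. □

**Proof of Lemma 3.2.** For large $n$, define $t_n^\pm$ by $\pi_\pm(t_n^\pm)=1/n$. Put $t_n=\min(t_n^+,t_n^-)$ and $d=\lceil\log^2n\rceil$. The variable $Z$ has an independent normal summand, so $t_n\ge c\sqrt{\log n}$ and $d\le Ct_n^4$. By Lemma 3.1, every power of $t_n^\pm$ is $o(n)$.

We first compare the two quantiles. Choose $c_*$ with $\Pr(|Z|\le c_*)\ge1/2$. Then $\pi_\pm(x)\ge Q_\pm(x+c_*)/4$, so $\min_\pm Q_\pm(t_n^3)\le4/n$. With $s=t_n^{3k_0}$, condition (3.2) gives $\bar Q(s)\le5/n$, and steepness gives $\bar Q(2s)\le5t_n^{-6}/n$. Therefore

$$\Pr(|Z|>3ds+1)\le d\{\bar Q(2s)+\Pr(\sigma_0|\xi|>s)\}+\alpha^dE|Z|=o(1/n).$$

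Thus $\max_\pm t_n^\pm\le3ds+1$. For large $n$ we may take $B_n$ to be a fixed power of $t_n$ exceeding both $\log n$ and $2\max_\pm t_n^\pm$. As $A$ is arbitrary, it suffices to prove (b) with $t_n^A$ in place of $B_n^A$.

Run two copies of (1.1) from $x$ and $x'$ with the same coefficients and errors. Given everything except the last normal error, their states at time $k$ are normal with variance $\sigma_0^2$ and means differing by $W_k(x-x')$. Averaging over $x'\sim\pi$ yields

$$\|\mathrm{Law}(X_k\mid X_0=x)-\pi\|\le C\alpha^k(1+|x|). \tag{7.3}$$

Put $\lambda=(1+\varepsilon)^{1/3}$. By (3.1) and (7.3),

$$\Pr(\pm X_n>\lambda t_n^\pm)\le t_n^{-4}/n+C\alpha^n,$$

which is summable. Since $t_n^\pm$ increase to infinity, a.s. $\mathscr X_n\subset[-\lambda t_n^-,\lambda t_n^+]$ for all large $n$. This proves (a).

Choose $j_0$ such that $\pi_\pm(\lambda^{j+1})\le\pi_\pm(\lambda^j)/2$ for $j\ge j_0$. Partition $[-\lambda^{j_0},\lambda^{j_0}]$ into finitely many nondegenerate intervals of length at most $\varepsilon$. Add the intervals $\pm(\lambda^j,\lambda^{j+1}]$ with $j\ge j_0$ and $\lambda^{j+1}\le t_n^\pm$. This gives $O(\log n)$ intervals. For each $x\in[-\lambda t_n^-,\lambda t_n^+]$, one of them consists of points $\varepsilon$-close to $x$. Indeed, beyond the last interval on either side, the ratio of $x$ to a point of that interval is at most $\lambda^3$.

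Each added interval has stationary probability at least $\pi_\pm(t_n^\pm/\lambda)/2$. By (3.1), this exceeds $t_n^{A+7}/n$ for large $n$. The same bound holds for the fixed intervals.

Consider the states $X_d,X_{2d},\dots$ with indices below $n$. There are at least $cn/t_n^4$ of them. By (7.3) and $\sup_iE|X_i|<\infty$, their joint law is within $Cn\alpha^d$ of that of an i.i.d. sample from $\pi$. For such a sample, the count in each interval is binomial with mean at least $ct_n^{A+3}$. By Chernoff's bound, the probability that some interval receives fewer than $t_n^A$ of our states is at most

$$C(\log n)\exp(-ct_n^3)+Cn\alpha^d.$$

This is summable in $n$, and (b) follows. □

**Proof of Lemma 4.1.** The argument combines moment matching as in Ghosal and van der Vaart (2001), upper brackets as in Barron et al. (1999), and square roots of likelihood ratios as in Walker (2004) and Tang and Ghosal (2007).

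Write $B=B_n$ and $\delta=\exp(-B^3)$. Let $|\cdot|_B$ be the supremum norm on $[-B,B]^2$. Throughout, $n$ is large.

Given $(P,\sigma)$, move every intercept outside $[-B^2,B^2]$ to the nearer endpoint. This changes $f_{P,\sigma}$ by at most $\exp(-cB^4)$ in $|\cdot|_B$. After this change, $u=(y-\rho x-b)^2/(2\sigma^2)\le CB^4$ on the square. With $k=\lceil B^5\rceil$, the first $k$ Taylor terms approximate $e^{-u}$ within $u^k/k!\le e^{-k}$. They form a polynomial in $(\rho,b)$ of degree less than $2k$. By Carathéodory's theorem, the corresponding moments can be matched by a law $P'$ with at most $K=4k^2$ atoms in $[-1,1]\times[-B^2,B^2]$. Thus $|f_{P,\sigma}-f_{P',\sigma}|_B\le\delta$.

Write the weights of $P'$ as $v_j\prod_{i<j}(1-v_i)$, $j\le K$, with $v_K=1$. Consider any stick-breaking law whose first $K$ proportions and atoms differ from these by at most $\delta^2$ in each coordinate. Let its scale also differ by at most $\delta^2$. The kernel is bounded and has Lipschitz constant $O(B)$ in $(\rho,b,\sigma)$. So its transition density is within $C(K^2+B)\delta^2\le\delta$ of $f_{P',\sigma}$.

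This has two consequences. First, rounding the parameters gives a $2\delta$-net $f_1,\dots,f_J$ of the model for $|\cdot|_B$, with $\log J\le CB^{13}$.

Second, under the Dirichlet process the proportions are i.i.d. Beta$(1,M)$, and the atoms are independent of them and i.i.d. $G_0$ (Sethuraman, 1994). Apply the construction to $(P_0,\sigma_0)$. By (P), each of the $2K+1$ requirements on proportions, atoms and scale has prior probability at least $\exp(-B^C)$. Hence, for some $D_1$,

$$\Pi(|f-f_0|_B\le2\delta)\ge\exp(-B^{D_1}).$$

Let $\mathscr L_n(f)=\prod_{i\le n}(f/f_0)(X_i|X_{i-1})$. On the square, $f_0\ge\exp(-CB^2)\ge2n\delta$. So, when $\mathscr X_n\subset[-B,B]$,

$$\int\mathscr L_n(f)\,d\Pi(f)\ge(1-1/n)^n\exp(-B^{D_1}). \tag{7.4}$$

Put $u_j(y|x)=(f_j(y|x)+2\delta)I\{|y|\le B\}$ and $A_j(x)=\int\sqrt{u_j(y|x)f_0(y|x)}\,dy$. The variables

$$\Lambda_j=\prod_{i=1}^n\frac{\sqrt{(u_j/f_0)(X_i|X_{i-1})}}{A_j(X_{i-1})}$$

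have mean one. By Markov's inequality and the Borel–Cantelli lemma, a.s. $\max_j\Lambda_j\le n^2J$ for all large $n$.

If $|f-f_j|_B\le2\delta$, then $f\le u_j\le f+4\delta$ on the square. Thus, for $|x|\le B$,

$$A_j(x)\le\int\sqrt{f(y|x)f_0(y|x)}\,dy+\sqrt{8B\delta}\le1-d_f^2(x)/8+1/n.$$

Consequently, when $\mathscr X_n\subset[-B,B]$, every $f$ in the model satisfies

$$\sqrt{\mathscr L_n(f)}\le n^2J\exp\Big\{1-\frac18\sum_{i<n}d_f^2(X_i)\Big\}.$$

Together with (7.4) and $\log n\le B$, this proves the lemma for any $D>\max(D_1,13)$. □

**Proof of Lemma 4.2.** If $|z|\le1$, changing $z$ to $x$ moves each normal mean by at most $\varepsilon$. Each of the two transition densities then changes by at most $\min(2,\varepsilon/\underline\sigma)$ in $L_1$.

If $|z|>1$, put $s=x/z$, so that $|s-1|\le\varepsilon$. Multiplying a draw from $f(\cdot|z)$ by $s$ gives the $P$-mixture of the laws $\mathrm N(\rho x+sb,s^2\sigma^2)$. Moreover,

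$$\|\mathrm N(\rho x+sb,s^2\sigma^2)-\mathrm N(\rho x+b,\sigma^2)\|\le\min\{2,\ C\varepsilon(1+|b|)\}.$$

The same holds for $f_0$. Rescaling both densities preserves their distance $d_f(z)$, so the triangle inequality gives the result. □
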